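# Sharp bounds for descent along projected gradients on convex cones and application to SVM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bessi and Soumare proposed to minimize a function on a closed convex cone by moving along the projection of the negative gradient onto the cone. They observed that this iteration can stop short of the solution, and they repaired it by rescaling the iterates. We determine which fraction of the optimal decrease the unrepaired iteration achieves from the origin, for strongly convex functions with Lipschitz gradient and condition number $\kappa$. In the worst case over cones and dimensions, the fraction has order $\kappa^{-3/4}$ with exact line search, and order $\kappa^{-1/3}$ with Armijo backtracking or a suitable constant step. No step sizes improve on the order $\kappa^{-1/3}$, and neither does any randomized local method whose query points increase in the order of the cone. If $m$ rescalings are allowed and the objective never increases, the best possible order is $\min\{1,((m+1)/\kappa)^{1/3}\}$. For quadratic functions without rescaling, the best guarantee is $(4+o(1))/\ln\kappa$, and a hard-margin SVM problem is extremal.

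Keywords: optimization on convex cones, conic descent, exact line search, lower bound, irreversible method, hard-margin SVM

2020 MSC: 90C25, 90C52, 90C60

## 1 Introduction

We consider the problem
$$\min_{\alpha\in\Omega}J(\alpha),\tag{1.1}$$
where $\Omega\subset\mathbb R^n$ is a nonempty closed convex cone, and $J:\mathbb R^n\to\mathbb R$ is $\mu$-strongly convex with $L$-Lipschitz gradient. We write $J\in\mathcal F_\kappa$ if these constants can be chosen with $L/\mu=\kappa$. Let $(\cdot,\cdot)$ be the Euclidean inner product and $P_\Omega$ the projection onto $\Omega$. By [3, Proposition 3.1], the solution $\bar\alpha\in\Omega$ is characterized by
$$P_\Omega(-\nabla J(\bar\alpha))=0\quad\text{and}\quad(\nabla J(\bar\alpha),\bar\alpha)=0.\tag{1.2}$$
The first condition led Bessi and Soumare [3] to the following method.

**Algorithm (0)**

- Start from $\alpha^0\in\Omega$.
- For $k\ge0$, set $g^k=\nabla J(\alpha^k)$, $d^k=P_\Omega(-g^k)$ and $\alpha^{k+1}=\alpha^k+r_kd^k$, with $r_k\ge0$.

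They choose $r_k$ by exact line search and prove that cluster points satisfy the first condition in (1.2). Their Example 3.7 shows that the second may fail. Their Algorithm (1) therefore precedes each step by an *exact rescaling*, which replaces $\alpha^k$ by the minimizer of $J$ on $\{t\alpha^k:t\ge0\}$.

The iterates of Algorithm (0) stay in $\alpha^0+\Omega$, and in that example this set does not contain the solution. This obstruction disappears when $\alpha^0=0$. We ask how well the algorithm does in that case, and how many rescalings are needed to do better.

Throughout the paper, $\alpha^0=0$, $J(0)=0$ and $\bar\alpha\ne0$. We put
$$G=-J(\bar\alpha)>0,\qquad D=\sup_k\,(-J(\alpha^k)),\qquad \rho=D/G\in[0,1].$$
Thus $\rho$ is the fraction of the optimal decrease obtained with unlimited iterations. Other starting points are covered by translation, with the minimum over $\alpha^0+\Omega$ as benchmark.

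The table gives the worst case of $\rho$, over all cones and dimensions, as $\kappa\to\infty$.

| | Exact line search | Best step sizes |
|---|---|---|
| $J\in\mathcal F_\kappa$ | $\Theta(\kappa^{-3/4})$, Propositions 3.5 and 3.6 | $\Theta(\kappa^{-1/3})$, Propositions 3.1 and 3.4 |
| Quadratic $J\in\mathcal F_\kappa$ | $\Theta(1/\ln\kappa)$, Propositions 4.1 and 4.3 | $(4+o(1))/\ln\kappa$, Propositions 4.1 and 4.3 |

The guarantees in the last column are attained by constant steps. The matching examples defeat all step sequences, even those chosen with full knowledge of $J$. Proposition 3.4 extends the barrier $\kappa^{-1/3}$ to arbitrary directions in the cone, for methods that only learn about $J$ at their iterates. Proposition 3.7 gives the trade-off between $\rho$ and the number of rescalings for descent sequences.

The closest earlier work on (1.1) concerns methods that can undo their steps. Algorithm (1) is the Euclidean case of the conic descent method of Duchi, Hinder, Naber and Ye [5], whose error after $k$ iterations is $O(L\|\bar\alpha\|^2/k)$. A momentum variant is studied in [7], and other greedy methods on cones in [8]. These analyses do not apply to Algorithm (0). To our knowledge, the only available estimate of $\rho$ is the bound $1/\kappa$ that the first step gives.

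Irreversible motion has been studied in settings where it costs little or nothing. Akagi and Kimura [1] and Negri and Kimura [9] relate unidirectional gradient flows of diffusion type to obstacle problems. Salem, Gupta and Kamble [12] obtain nearly optimal regret with coordinatewise monotone queries, for separable objectives. Our results measure the loss when such structure is absent. The first row of the table also contrasts with the unconstrained case, where exact line search has the same worst-case contraction factor as the best constant step [4].

Section 2 collects the tools. Section 3 treats general strongly convex functions. Section 4 treats quadratic functions and the hard-margin SVM problem.

## 2 A review of the basic inequalities

Let $g=\nabla J(\alpha)$ and $d=d(\alpha)=P_\Omega(-g)$. The projection onto a cone satisfies [3, Lemma 3.2 and Remark 3.3]
$$(g,d)=-\|d\|^2,\qquad -(g,v)\le(d,v)\quad\text{for all }v\in\Omega.\tag{2.1}$$
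Put $B(\beta,\alpha)=J(\beta)-J(\alpha)-(\nabla J(\alpha),\beta-\alpha)$. Then [11, Section 2.1]
$$\frac\mu2\|\beta-\alpha\|^2\le B(\beta,\alpha)\le\frac L2\|\beta-\alpha\|^2,\qquad B(\beta,\alpha)\ge\frac{\|\nabla J(\beta)-\nabla J(\alpha)\|^2}{2L}.\tag{2.2}$$
Consequently
$$J(\alpha+rd)\le J(\alpha)-r\left(1-\frac{rL}2\right)\|d\|^2.\tag{2.3}$$
With $\alpha=0$ and $r=1/L$, this gives $\|d^0\|^2\le2LG$.

All our guarantees come from estimating
$$E(\alpha)=B(0,\alpha)=(\nabla J(\alpha),\alpha)-J(\alpha)$$
at a point where $d(\alpha)$ is small. For $0<\varepsilon<1$, let $\eta_\varepsilon=\varepsilon\sqrt{\mu G/2}$. We write $\eta=\eta_{1/2}$, so that $\eta^2=\mu G/8$. The next lemma is the usual gap estimate for conic descent [5, 7], applied at a point that has not been rescaled.

**Lemma 2.1.** If $\|d(\alpha)\|\le\eta_\varepsilon$, then $E(\alpha)\ge(1-\varepsilon)G$. In particular, $\alpha\neq0$.

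**Proof.** By (1.2) and (2.2), $G=B(0,\bar\alpha)\ge\frac\mu2\|\bar\alpha\|^2$. Convexity and (2.1) give
$$-G\ge J(\alpha)+(g,\bar\alpha-\alpha)\ge-E(\alpha)-\|d\|\,\|\bar\alpha\|\ge-E(\alpha)-\varepsilon G.\qquad\square$$

We also need the interpolation theorem of Taylor, Hendrickx and Glineur [13]. We include a proof in order to obtain the additional bound (2.5).

**Lemma 2.2.** Let $\mu,M>0$. Consider finitely many triples $(\alpha^j,g^j,J_j)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$, and put $p^j=g^j-\mu\alpha^j$. Suppose that for all $i,j$,
$$J_i-J_j-(g^j,\alpha^i-\alpha^j)\ge\frac\mu2\|\alpha^i-\alpha^j\|^2+\frac{\|p^i-p^j\|^2}{2M}.\tag{2.4}$$
Then there is a $\mu$-strongly convex $J$ with $(M+\mu)$-Lipschitz gradient such that $J(\alpha^j)=J_j$, $\nabla J(\alpha^j)=g^j$ and, for all $\alpha$,
$$J(\alpha)\le\max_j\left[J_j+(g^j,\alpha-\alpha^j)+\frac\mu2\|\alpha-\alpha^j\|^2+\frac{\|p^j\|^2}{2M}\right].\tag{2.5}$$

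**Proof.** The function
$$\ell_j(\alpha)=J_j+(g^j,\alpha-\alpha^j)+\frac\mu2\|\alpha-\alpha^j\|^2-\frac\mu2\|\alpha\|^2$$
is affine with gradient $p^j$. Let $h=\max_j\big(\ell_j+\|p^j\|^2/(2M)\big)$. Its Moreau envelope
$$f(\alpha)=\min_\beta\left[h(\beta)+\frac M2\|\beta-\alpha\|^2\right]$$
is convex, has $M$-Lipschitz gradient and satisfies $f\le h$. The envelope of $\ell_j+\|p^j\|^2/(2M)$ is $\ell_j$, so $f\ge\ell_j$. Choosing $\beta=\alpha^i-p^i/M$ and using (2.4), we get
$$f(\alpha^i)\le\max_j\left[\ell_j(\alpha^i)+\frac{\|p^i-p^j\|^2}{2M}\right]\le\ell_i(\alpha^i).$$
Hence $f(\alpha^i)=\ell_i(\alpha^i)$ and $\nabla f(\alpha^i)=p^i$. Take $J=f+\frac\mu2\|\cdot\|^2$. □

## 3 Strongly convex problems on a convex cone

### 3.1 Constant and Armijo steps

For $0<\sigma<1$, the Armijo condition [2] reads
$$J(\alpha^{k+1})\le J(\alpha^k)-\sigma r_k\|d^k\|^2.\tag{3.1}$$
By (2.3), it holds whenever $r_k\le2(1-\sigma)/L$. Backtracking from a fixed trial step therefore gives steps that satisfy (3.1) and are bounded away from zero.

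**Proposition 3.1.** Let $J\in\mathcal F_\kappa$. If the steps of Algorithm (0) satisfy (3.1) and $\sum_k r_k=\infty$, then
$$\rho\ge\frac\sigma4\,\kappa^{-1/3}.$$
In particular, the constant step $1/L$ gives $\rho\ge\frac18\kappa^{-1/3}$.

**Proof.** Since $\sum_kr_k\|d^k\|^2\le D/\sigma$, there is a first index $N$ with $\|d^N\|\le\eta$. Put $V=\sum_{k<N}r_k\|d^k\|^2\le D/\sigma$. Then
$$\sum_{k<N}r_k\|d^k\|\le\frac V\eta,\qquad\sum_{k<N}r_k\|d^k\|^{3/2}\le\frac V{\sqrt\eta}.$$
For $k<N$, we have $J(\alpha^N)\le J(\alpha^k)$ and $\alpha^N-\alpha^k\in\Omega$. So (2.2) and (2.1) give
$$\frac{\|g^N-g^k\|^2}{2L}\le B(\alpha^N,\alpha^k)\le-(g^k,\alpha^N-\alpha^k)\le\|d^k\|\,\frac V\eta.$$
By convexity, $-J(\alpha^N)\le-\sum_{k<N}r_k(g^k,d^k)$. Lemma 2.1 now yields
$$\frac G2\le E(\alpha^N)\le\sum_{k<N}r_k(g^N-g^k,d^k)\le\sqrt{\frac{2LV}\eta}\sum_{k<N}r_k\|d^k\|^{3/2}\le\frac{\sqrt{2LV^3}}\eta.$$
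As $\eta^2=\mu G/8$, we obtain $V^3\ge G^3/(64\kappa)$, and $D\ge\sigma V$ gives the result. □

### 3.2 A barrier for all step sizes and all irreversible methods

In the following example, all coordinates bring the same gain and consume a common capacity $c$. Half of them consume very little, but this becomes visible only when the capacity is exhausted. We write $t_+=\max\{t,0\}$.

**Example 3.2.** Let $m\ge0$ be an integer and let $\kappa\ge512(m+1)$. Put
$$\delta=2\left(\frac{m+1}\kappa\right)^{1/3}\le\frac14,\qquad\mu=\frac2\kappa,\qquad c=\frac{2(m+1)}{\delta^2},$$
so that $\mu c=\delta/2$. Let $n$ be even and $\Omega=\mathbb R^n_+$. Choose $\omega\in\mathbb R^n$ so that each pair $(\omega_{2i-1},\omega_{2i})$ is $(1,\delta)$ or $(\delta,1)$. Define
$$S(\alpha)=\frac1{\sqrt n}\sum_i\alpha_i,\qquad W(\alpha)=\frac1{\sqrt n}\sum_i\omega_i\alpha_i,$$
$$J_\omega(\alpha)=\frac\mu2\|\alpha\|^2-S(\alpha)+\frac12\big(W(\alpha)-c\big)_+^2.$$
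The gradient of $J_\omega$ has Lipschitz constant at most $1+\mu\le2$, so $J_\omega\in\mathcal F_\kappa$. On $\Omega$, we have $S\le W/\delta$.

Consider the point whose $i$-th coordinate is $1/(\mu\sqrt n)$ if $\omega_i=\delta$, and $0$ otherwise. It has $S=1/(2\mu)$, $W=c$ and squared norm $1/(2\mu^2)$. Hence
$$G\ge\frac1{4\mu}=\frac c{2\delta}.\tag{3.2}$$

We call a point $\alpha$ *poor* if $-J_\omega(\alpha)\le\frac{17}2\delta G$.

**Lemma 3.3.** Let $\alpha\in\Omega$ in Example 3.2.

i) If $S(\alpha)\le4\max\{c,W(\alpha)\}$, then $\alpha$ is poor. If in addition $W(\alpha)\ge c$, then every point of $\alpha+\Omega$ is poor.

ii) If $n=2$, $\omega=(1,\delta)$ and $W(\alpha)<c$, then $S(d(\alpha))\le3W(d(\alpha))$.

**Proof.** i) By (3.2), any point where $-J_\omega\le17c/4$ is poor. If $W(\alpha)<c$, then $-J_\omega(\alpha)\le S(\alpha)\le4c$.

Suppose that $W(\alpha)\ge c$. Let $\beta\in\alpha+\Omega$ and $u=W(\beta)-c\ge0$. Since $4\le1/\delta$,
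$$S(\beta)\le4W(\alpha)+\frac{W(\beta)-W(\alpha)}\delta\le4c+\frac u\delta.$$
Therefore
$$-J_\omega(\beta)\le4c+\frac u\delta-\frac{u^2}2\le4c+\frac1{2\delta^2}\le\frac{17c}4.$$

ii) Here $d_i=(2^{-1/2}-\mu\alpha_i)_+$ and $\mu\alpha_1<\sqrt2\mu c=\delta/\sqrt2$. Thus $d_2\le2^{-1/2}\le2d_1$, and $S(d)\le3d_1/\sqrt2\le3W(d)$. □

We call a method *irreversible* if it starts at $0$ and, for every $k$:

- $\alpha^{k+1}-\alpha^k\in\Omega$;
- $\alpha^{k+1}$ depends only on the germs of $J$ at $\alpha^0,\dots,\alpha^k$ and, measurably, on a random seed.

This is the local oracle model of [10] with increasing query points. The method may know $\Omega$, $\mu$ and $L$, and may use derivatives of any order. Algorithm (0) with step $1/L$ is irreversible. Versions of Algorithm (0) whose line searches probe other points are covered by part i) below.

**Proposition 3.4.** Let $\kappa\ge512$.

i) For $\Omega=\mathbb R^2_+$, there is $J\in\mathcal F_\kappa$ on which Algorithm (0) has $\rho\le17\kappa^{-1/3}$ for every sequence of steps $r_k\ge0$.

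ii) Let $n\ge\kappa$ be even and $\Omega=\mathbb R^n_+$. For every randomized irreversible method, there is $J\in\mathcal F_\kappa$ on which $\mathbb E\rho\le18\kappa^{-1/3}$.

**Proof.** We use Example 3.2 with $m=0$, so that $\delta=2\kappa^{-1/3}$.

i) Take $n=2$ and $\omega=(1,\delta)$. By Lemma 3.3 ii), the inequality $S\le3W$ holds up to and including the first iterate with $W\ge c$. It holds for all iterates if there is no such iterate. By Lemma 3.3 i), every iterate is poor.

ii) We average over $\omega$, as in Yao's principle [14]. Fix the seed, and let $(z^k)$ be the iterates of the method on $\tilde J=\frac\mu2\|\cdot\|^2-S$. Define the possibly infinite indices
$$\tau=\inf\{k:S(z^k)>4c\},\qquad\nu=\inf\{k:W(z^k)\ge c\}.$$
Neither $(z^k)$ nor $\tau$ depends on $\omega$. Since $J_\omega=\tilde J$ on the open set $\{W<c\}$, the iterates on $J_\omega$ satisfy $\alpha^k=z^k$ for $k\le\nu$.

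If $\tau=\infty$ or $\nu<\tau$, all iterates are poor by Lemma 3.3 i). Otherwise, the iterates before $\tau$ are poor, and the remaining ones lie in $z+\Omega$, where $z=z^\tau$. These are also poor in two cases.

- If $\|z\|\ge2/\mu$, every $\beta\in z+\Omega$ has $\|\beta\|\ge2/\mu$. Hence $J_\omega(\beta)\ge\frac\mu2\|\beta\|^2-\|\beta\|\ge0$.
- If $W(z)\ge S(z)/4$, then $W(z)>c$ and Lemma 3.3 i) applies.

So $\rho>17\delta/2$ requires $\tau<\infty$, $\|z\|<2/\mu$ and $W(z)<S(z)/4$. The first two conditions do not involve $\omega$. Assume that they hold, and draw the pairs of $\omega$ independently and uniformly. Then $W(z)$ has mean $(1+\delta)S(z)/2$. Since $z\ge0$, its variance is
$$\frac{(1-\delta)^2}{4n}\sum_i(z_{2i-1}-z_{2i})^2\le\frac{\|z\|^2}{4n}\le\frac1{n\mu^2}.$$
The third condition requires a deviation from the mean larger than $S(z)/4>c$. By Chebyshev's inequality and $n\ge\kappa=8/\delta^3$, its probability is at most
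$$\frac1{n\mu^2c^2}=\frac4{n\delta^2}\le\frac\delta2.$$
Thus, for every seed, the average of $\rho$ over $\omega$ is at most $9\delta$. Integrating over the seed, we find an $\omega$ with $\mathbb E\rho\le9\delta$. □

### 3.3 Exact line search

We now take $r_k\in\arg\min_rJ(\alpha^k+rd^k)$, as in [3], with $r_k=0$ if $d^k=0$. Put $s^k=r_kd^k$ and $\Delta_k=J(\alpha^k)-J(\alpha^{k+1})$. Since $(g^{k+1},d^k)=0$, we have $\Delta_k=B(\alpha^k,\alpha^{k+1})$ and $\|d^k\|^2=(g^{k+1}-g^k,d^k)$. By (2.2),
$$\|s^k\|\le\sqrt{2\Delta_k/\mu},\qquad\|d^k\|\le\|g^{k+1}-g^k\|\le\sqrt{2L\Delta_k}.\tag{3.3}$$
In particular, $d^k\to0$.

**Proposition 3.5.** For $J\in\mathcal F_\kappa$, Algorithm (0) with exact line search has $\rho\ge\frac16\kappa^{-3/4}$.

**Proof.** Let $N$ be the first index with $\|d^N\|\le\eta$. By (3.3), $N\eta^2\le2LD$, that is, $N\le16\kappa\rho$. Using $(g^{i+1},s^i)=0$ and (3.3), we obtain
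$$(g^N,\alpha^N)=\sum_{i<N}(g^N-g^{i+1},s^i)=\sum_{i<j<N}(g^{j+1}-g^j,s^i)\le2\sqrt\kappa\sum_{i<j<N}\sqrt{\Delta_i\Delta_j}.$$
We add $-J(\alpha^N)=\sum_{i<N}\Delta_i$ and apply Lemma 2.1:
$$\frac G2\le E(\alpha^N)\le\sqrt\kappa\Big(\sum_{i<N}\sqrt{\Delta_i}\Big)^2\le\sqrt\kappa\,ND\le16\kappa^{3/2}\rho D.$$
Hence $\rho^2\ge\kappa^{-3/2}/32$. □

The exponent $3/4$ is attained by a trajectory with two stages. In the first, many long steps of small gain push one coordinate far from zero. In the second, the derivative in that coordinate becomes large and positive.

**Proposition 3.6.** For every $\kappa\ge34000$, there are $n\le\kappa^{1/4}+2$ and $J\in\mathcal F_\kappa$ such that Algorithm (0) with exact line search on $\Omega=\mathbb R^n_+$ has $\rho\le300\,\kappa^{-3/4}$.

**Proof.** Let $N=\lfloor(\kappa/26)^{1/4}\rfloor\ge6$, and set
$$n=2N+2,\qquad r=N^2,\qquad\mu=N^{-4},\qquad M=25.$$

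*The trajectory.* Denote the canonical basis of $\mathbb R^n$ by $u,v,\xi_0,\dots,\xi_{2N-1}$, and put $\xi_{-1}=\xi_{2N}=0$. For $0\le j\le2N$, define
$$g^j=a_ju+b_j\xi_{j-1}+3\sum_{l=0}^{j-2}\xi_l-\mathbf 1_{\{j<2N\}}(v+\xi_j),$$
where
$$a_j=\max\{-1,j-N\},\qquad b_j=\begin{cases}2,&j<N,\\1,&N\le j<2N,\\0,&j=2N.\end{cases}$$
The vectors $d^j=P_\Omega(-g^j)$ are
$$d^j=v+\xi_j+\mathbf 1_{\{j<N\}}u\quad(j<2N),\qquad d^{2N}=0.$$
Set $\alpha^j=r\sum_{l<j}d^l$ and $J_j=-2j$.

For $0\le l<2N$, we have $(g^j,d^l)=a_j\mathbf 1_{\{l<N\}}-\mathbf 1_{\{j<2N\}}+(g^j,\xi_l)$. It follows that
$$(g^j,d^l)\ \begin{cases}\ge1,&l\le j-2,\\=0,&l=j-1,\\\le-1,&l\ge j.\end{cases}\tag{3.4}$$

*Interpolation.* The components of $g^{j+1}-g^j$ along $u,v,\xi_{j+1},\xi_j,\xi_{j-1}$ have absolute values at most $1,1,1,3,2$, and the others vanish. So $\|g^{j+1}-g^j\|\le4$. Also $\|d^l\|\le\sqrt3$. For $t=|i-j|\ge1$ and $p^j=g^j-\mu\alpha^j$, this gives
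$$\|\alpha^i-\alpha^j\|\le\sqrt3\,rt,\qquad\|p^i-p^j\|\le4t+\sqrt3\,t/r\le5t.\tag{3.5}$$
The right side of (2.4) is therefore at most $\frac32t^2+\frac12t^2=2t^2$.

Note that $r-2\ge4N\ge2t$. By (3.4), the left side of (2.4) is at least
$$-2t+rt\ge2t^2\quad\text{if }i>j,\qquad 2t+r(t-1)\ge2t^2\quad\text{if }i<j.$$
Lemma 2.2 provides a function $J$ with $J(0)=0$. It belongs to $\mathcal F_\kappa$ because $(M+\mu)/\mu\le26N^4\le\kappa$.

Since $(g^{j+1},d^j)=0$ and $J$ is strictly convex, the exact step from $\alpha^j$ is $r$ for each $j<2N$. The algorithm thus visits $\alpha^0,\dots,\alpha^{2N}$ and stays at $\alpha^{2N}$. Hence $D=4N$.

*The optimal value.* Let $\beta=N^4v$. For $j<2N$, we have $(g^j,\beta)=-N^4$, and $(g^j,\alpha^j)\ge0$ by (3.4). For $j=2N$, we have $(g^j,\beta)=0$, while $g^j$ and $\alpha^j$ are nonnegative vectors with $u$-components $N$ and $N^3$. In both cases,
$$(g^j,\beta-\alpha^j)\le-N^4.$$
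From $(\beta,\alpha^j)\ge0$ and (3.5), we also get
$$\frac\mu2\|\beta-\alpha^j\|^2\le\frac{N^4}2+6N^2,\qquad\frac{\|p^j\|^2}{2M}\le\frac{(\sqrt2+10N)^2}{50}\le3N^2.$$
So (2.5) gives $J(\beta)\le-N^4/2+9N^2\le-N^4/4$. Thus $\rho\le16/N^3$. Finally, $N\ge\frac67(\kappa/26)^{1/4}$ gives $\rho\le300\kappa^{-3/4}$. □

By Proposition 3.1, the constant step $1/L$ obtains on this same function a total decrease that is larger by a factor of order at least $\kappa^{5/12}$.

### 3.4 The number of rescalings

A *descent sequence with $m$ rescalings* starts at $0$ and satisfies $J(\alpha^{k+1})\le J(\alpha^k)$ for all $k$. Each move is either a projected step $\alpha^{k+1}=\alpha^k+r_kd^k$ with $r_k\ge0$, or a rescaling $\alpha^{k+1}=t_k\alpha^k$ with $t_k\ge0$. At most $m$ moves are rescalings. The number of projected steps is not limited.

**Proposition 3.7.** Let $m\ge0$ be an integer.

i) For every closed convex cone and every $J\in\mathcal F_\kappa$, some descent sequence with $m$ rescalings has
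$$\rho\ge\min\left\{\frac14,\ \frac1{13}\left(\frac{m+1}\kappa\right)^{1/3}\right\}.$$

ii) If $\kappa\ge512(m+1)$ and $\Omega=\mathbb R^2_+$, there is $J\in\mathcal F_\kappa$ on which every descent sequence with $m$ rescalings has
$$\rho\le17\left(\frac{m+1}\kappa\right)^{1/3}.$$

**Proof.** i) The case $m=0$ is Proposition 3.1. For $m\ge1$, take a projected step with $r_k=1/L$ when $\|d^k\|>\eta$, and an exact rescaling otherwise. Stop after the $m$-th rescaling. By (2.3), each projected step lowers $J$ by at least $\|d^k\|^2/(2L)$. This exceeds both $\eta^2/(2L)$ and $\frac\eta2\|\alpha^{k+1}-\alpha^k\|$. Hence all $m$ rescalings occur, and the projected steps have total length at most $2D/\eta$.

We may assume $D\le G/4$. Let $\alpha$ be a point at which we rescale, and put $\varphi(t)=J(t\alpha)$. By Lemma 2.1,
$$\varphi'(1)=E(\alpha)+J(\alpha)\ge G/4.$$
Since $\varphi$ is strictly convex and $\varphi(1)\le\varphi(0)$, its minimizer over $\mathbb R$ lies in $(0,1)$. Rescalings therefore reduce the norm, and so $\|\alpha\|\le2D/\eta$. As $\varphi'$ is $L\|\alpha\|^2$-Lipschitz, each rescaling lowers $J$ by at least
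$$\frac{\varphi'(1)^2}{2L\|\alpha\|^2}\ge\frac{G^3}{1024\,\kappa D^2}.$$
Summing gives $\rho^3\ge m/(1024\kappa)\ge(m+1)/(13^3\kappa)$.

ii) Use Example 3.2 with $n=2$ and $\omega=(1,\delta)$. The rescalings divide the sequence into at most $m+1$ phases, numbered from $0$. Within each phase, $W$ is nondecreasing. We show by induction that throughout phase $j$,
$$S\le\left(3+\frac{j+1}{m+1}\right)W.\tag{3.6}$$
Then $S\le4W$ at every iterate, and Lemma 3.3 i) gives the result.

Put $q=3+j/(m+1)$. The first point of phase $j$ satisfies $S\le qW$, because it is $0$ or a nonnegative multiple of a point of the previous phase. By Lemma 3.3 ii), steps from points with $W<c$ preserve this inequality. It therefore holds up to and including the first point $\hat\alpha$ of the phase with $W\ge c$. If there is no such point, we are done.

Consider a nonzero step of the phase from $\alpha$ to $\alpha'$, taken at or after $\hat\alpha$. Put $u=W(\alpha)-c\ge0$ and $u'=W(\alpha')-c>u$. Since $\|\alpha'\|\ge\|\alpha\|$ and $J_\omega(\alpha')\le J_\omega(\alpha)$,
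$$\frac{u'^2-u^2}2\le S(\alpha'-\alpha)\le\frac{u'-u}\delta.$$
Thus $u'\le2/\delta$. Every point $\alpha$ of the phase after $\hat\alpha$ consequently has $W(\alpha-\hat\alpha)\le2/\delta$, and
$$S(\alpha)\le qW(\hat\alpha)+\frac2{\delta^2}=qW(\hat\alpha)+\frac c{m+1}\le\left(q+\frac1{m+1}\right)W(\alpha).$$
This is (3.6). □

**Remark 3.8.** The sequence in i) uses the threshold $\eta$, which depends on $\mu G$. The bound in ii) allows full knowledge of $J$, and shows that a descent sequence needs order $\kappa$ rescalings to guarantee $\rho\ge1/2$. Since $L\|\bar\alpha\|^2\le2\kappa G$, Algorithm (1) reaches this fraction in $O(\kappa)$ iterations by [5]. For this target, unlimited projected steps reduce the worst-case number of rescalings by at most a constant factor.

## 4 Quadratic problems on a convex cone

In this section,
$$J(\alpha)=\frac12(A\alpha,\alpha)-(e,\alpha),\tag{4.1}$$
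where $A$ is symmetric with spectrum in $[\mu,L]$ and $e\in\mathbb R^n$. We write $\|\alpha\|_A^2=(A\alpha,\alpha)$, so that $E(\alpha)=\frac12\|\alpha\|_A^2$.

### 4.1 Guarantees

We bound $\|\alpha^k\|_A$ by applying the Cauchy–Schwarz inequality across the scales of $\|d^k\|$. This produces a factor $\sqrt{\ln\kappa}$. A similar factor appears in the path length bounds of Gupta, Balakrishnan and Ramdas [6] for unconstrained quadratic problems.

**Proposition 4.1.** Let $J$ be given by (4.1), and let $0<\varepsilon<1$.

i) Algorithm (0) with the constant step $\varepsilon/L$ has
$$\rho\ge\frac{(1-\varepsilon)(2-\varepsilon)^2}{1+\ln(4\kappa/\varepsilon^2)}.$$
For $\varepsilon=1/\ln\kappa$ and $\kappa\to\infty$, the right side is $(4-o(1))/\ln\kappa$.

ii) Algorithm (0) with exact line search has $\rho\ge1/(18+3\log_2\kappa)$.

iii) For each $m\ge1$, some descent sequence with $m$ rescalings has $\rho\ge(1-\varepsilon)\,m/(m+4)$, whatever $\kappa$ is.

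**Proof.** i) Put $r=\varepsilon/L$. By (2.3), $\sum_kr\|d^k\|^2\le2D/(2-\varepsilon)$. So there is a first index $N\ge1$ with $\|d^N\|\le\eta_\varepsilon$. For $k<N$, let
$$\lambda_k=r\|d^k\|_A^2/\|d^k\|^2\le\varepsilon.$$
By (2.1),
$$\|d^{k+1}\|^2=-(g^k+rAd^k,d^{k+1})\le(d^k-rAd^k,d^{k+1}).$$
Since $\|Ad^k\|^2\le L\|d^k\|_A^2$, it follows that
$$\|d^{k+1}\|^2\le\|d^k-rAd^k\|^2\le\big(1-(2-\varepsilon)\lambda_k\big)\|d^k\|^2.$$
Multiply these inequalities for $k\le N-2$, and use $\|d^0\|^2\le2LG$ and $\|d^{N-1}\|>\eta_\varepsilon$. Together with $(2-\varepsilon)\lambda_{N-1}\le1$, this gives
$$(2-\varepsilon)\sum_{k<N}\lambda_k\le1+\ln(4\kappa/\varepsilon^2).$$
Lemma 2.1 and the Cauchy–Schwarz inequality now yield
$$2(1-\varepsilon)G\le\|\alpha^N\|_A^2\le\Big(\sum_{k<N}\lambda_k\Big)\Big(\sum_{k<N}r\|d^k\|^2\Big)\le\frac{2D\,\big(1+\ln(4\kappa/\varepsilon^2)\big)}{(2-\varepsilon)^2}.$$

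ii) In the notation of Section 3.3, $\|s^k\|_A^2=r_k\|d^k\|^2=2\Delta_k$. If $\|d^j\|\le2\|d^k\|$, then (2.1) and $(g^{k+1},s^k)=0$ give
$$\begin{aligned}\|\alpha^{k+1}-\alpha^j\|_A^2-\|\alpha^k-\alpha^j\|_A^2&=2(g^{k+1}-g^j,s^k)-\|s^k\|_A^2\\&\le2r_k\|d^j\|\,\|d^k\|-2\Delta_k\le6\Delta_k.\end{aligned}$$
Let $k_0=0$, and let $k_{i+1}$ be the first $k>k_i$ with $\|d^k\|\le\frac12\|d^{k_i}\|$. It exists because $d^k\to0$ and the sequence is stationary once $d^k=0$. Summing with $j=k_i$, we obtain
$$\|\alpha^{k_{i+1}}-\alpha^{k_i}\|_A^2\le6\sum_{k_i\le k<k_{i+1}}\Delta_k.$$
For $p=\lceil2+\frac12\log_2\kappa\rceil$, we have $\|d^{k_p}\|^2\le2LG/(16\kappa)=\eta^2$. Lemma 2.1 and the Cauchy–Schwarz inequality give $G\le\|\alpha^{k_p}\|_A^2\le6pD$.

iii) Take steps $1/L$ until $\|d^k\|\le\eta_\varepsilon$, then rescale exactly, and repeat this $m$ times. Put $G'=(1-\varepsilon)G$. Suppose that $-J\ge\theta G'$ after $j$ rescalings, where $\theta=j/(j+4)$. This is true for $j=0$.

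At the next point $\alpha$ to be rescaled, $E=E(\alpha)\ge G'$ and $(e,\alpha)=E-J(\alpha)\ge E+\theta G'$. The function $E\mapsto(E+\theta G')^2/E$ is increasing for $E\ge G'$. Hence
$$-\min_{t\ge0}J(t\alpha)=\frac{(e,\alpha)^2}{4E}\ge\frac{(1+\theta)^2}4G'=\left(\frac{j+2}{j+4}\right)^2G'\ge\frac{j+1}{j+5}\,G'.$$
The result follows by induction. □

### 4.2 Application to the hard-margin SVM problem

For data $x_i$ with labels $y_i=\pm1$, the dual hard-margin SVM problem with linear kernel is (4.1) with
$$a_{ij}=y_iy_j(x_i,x_j),\qquad e=(1,\dots,1)^T,\qquad\Omega=\{\alpha\ge0:(y,\alpha)=0\}.$$
We show that the constant $4$ in Proposition 4.1 i) cannot be improved, even for these problems. For $n\ge2$ and $1\le i\le n$, put
$$h_i=\sum_{j=i}^n\frac1j,\qquad H=h_1,\qquad\theta_i=\max\{1,h_i\},\qquad b_i=\frac1{\theta_i}.$$

**Lemma 4.2.** Let $\psi(t)=t_+^2-2t_+$. Then $\sum_ib_i^2\,\psi(\theta_i-w)\le0$ for all $w\ge0$.

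**Proof.** We first show that $\sum_i\psi(h_i-w)\le0$. This is clear if $w\ge H$. Otherwise, write $w=h_{p+1}+s$, with $1\le p\le n$, $0\le s\le1/p$ and $h_{n+1}=0$. The numbers $z_i=h_i-h_{p+1}=\sum_{j=i}^p1/j$ satisfy
$$\sum_{i\le p}z_i=p,\qquad\sum_{i\le p}z_i^2=\sum_{j,l\le p}\frac1{\max\{j,l\}}=\sum_{j\le p}\frac{2j-1}j\le2p-1.$$
Therefore
$$\sum_i\psi(h_i-w)=\sum_{i\le p}\big[(z_i-s)^2-2(z_i-s)\big]\le ps^2-1\le0.$$
Since $\psi$ is nonincreasing on $(-\infty,1]$, we also have $\sum_i\psi(\theta_i-w)\le0$.

Finally, $\psi(\theta_i-w)>0$ exactly when $b_i<1/(w+2)$. So $b_i^2\psi(\theta_i-w)\le(w+2)^{-2}\psi(\theta_i-w)$ for every $i$, and we sum these inequalities. □

**Proposition 4.3.** For all large $\kappa$, there is a linearly separable data set whose dual hard-margin SVM objective belongs to $\mathcal F_\kappa$, and on which Algorithm (0) has
$$\rho\le\frac{4+o(1)}{\ln\kappa}$$
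for every sequence of steps $r_k\ge0$. The term $o(1)$ depends only on $\kappa$.

**Proof.** *A problem on the orthant.* Let $\mu=H^{-4}$, and consider on $\mathbb R^n_+$ the function
$$J(\alpha)=\frac12(b,\alpha)^2+\frac\mu2\|\alpha\|^2-\sum_i\alpha_i.$$
Let $\alpha\ge0$ and $w=(b,\alpha)$. The direction $d=d(\alpha)$ has components $d_i=b_it_i$, where
$$t_i=(\theta_i-w-\mu\theta_i\alpha_i)_+.$$
If $w\ge H$, then $d=0$. If $w<H$, then $\alpha_i\le\theta_iw\le H^2$, so $\mu\theta_i\alpha_i\le1/H$. In this case, $t_i'=(\theta_i-w-1/H)_+$ satisfies $0\le t_i-t_i'\le1/H$, and
$$\psi(t_i)-\psi(t_i')=(t_i-t_i')(t_i+t_i'-2)\le2t_i/H.$$
Lemma 4.2, applied at $w+1/H$, gives
$$\|d\|^2-2(b,d)=\sum_ib_i^2\psi(t_i)\le\frac2H(b,d).$$
Thus $\|d\|^2\le q\,(b,d)$, where $q=2+2/H\le4$.

Put $w_k=(b,\alpha^k)$. This sequence is nondecreasing, and for any $r_k\ge0$,
$$J(\alpha^k)-J(\alpha^{k+1})\le r_k\|d^k\|^2-\frac{r_k^2}2(b,d^k)^2\le q(w_{k+1}-w_k)-\frac12(w_{k+1}-w_k)^2.$$
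The steps that end with $w_{k+1}<H$ lower $J$ by at most $qH$ in total. There is at most one further nonzero step, and it lowers $J$ by at most $q^2/2\le8$. Hence $D\le2H+10$.

Minimizing along the first coordinate axis gives $G\ge1/(2(H^{-2}+H^{-4}))$. Consequently
$$\rho\le\frac{(4H+20)(1+H^{-2})}{H^2}.\tag{4.2}$$

*The data set.* Let $\zeta_i^+,\zeta_i^-$, for $1\le i\le n$, form an orthonormal basis of $\mathbb R^{2n}$. Take the $2n$ points
$$x_i^\pm=\pm\big(b_i/\sqrt2,\ \sqrt\mu\,\zeta_i^\pm\big)\in\mathbb R\times\mathbb R^{2n},$$
with labels $\pm1$. The sign of the first coordinate separates the two classes. The dual objective is
$$\hat J(\alpha^+,\alpha^-)=\frac14(b,\alpha^++\alpha^-)^2+\frac\mu2\big(\|\alpha^+\|^2+\|\alpha^-\|^2\big)-\sum_i(\alpha_i^++\alpha_i^-).$$
When $\alpha^+=\alpha^-=\alpha$, its value is $2J(\alpha)$, and both blocks of its gradient equal $\nabla J(\alpha)$. The projection of $-\nabla\hat J$ onto the orthant then has two equal blocks. It satisfies the equality constraint, so it is also the projection onto the SVM cone.

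The SVM iterates thus consist of two copies of the iterates for $J$ with the same steps. Their decrease is $2D$, while the optimal decrease is at least $2G$. So (4.2) holds for the SVM problem.

The Hessian of $\hat J$ has eigenvalues $\mu$ and $\mu+\|b\|^2$, whose ratio is at most $1+nH^4$. Choose the largest $n$ with $1+nH^4\le\kappa$. Since $H=\ln n+O(1)$, we get $H=(1+o(1))\ln\kappa$, and (4.2) gives the result. □

## Conclusion

From the origin, Algorithm (0) of Bessi and Soumare guarantees a fraction of order $\kappa^{-3/4}$ of the optimal decrease on $\mathcal F_\kappa$, and no more. Replacing its exact line search by the step $1/L$ raises the order to $\kappa^{-1/3}$. This is the best dimension-free order among all step sizes and all irreversible methods. For descent sequences, recovering half of the optimal decrease takes order $\kappa$ rescalings in the worst case, whereas a bounded number suffices for quadratic functions.

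We have identified the best constant only for quadratic functions with the best step sizes and no rescaling. The example for exact line search has dimension of order $\kappa^{1/4}$, and we do not know the corresponding exponent in fixed dimension.
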